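# The Complexity of Load Allocation for Coded Computation over Heterogeneous Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—In coded matrix-vector multiplication, a master assigns coded rows to $n$ heterogeneous workers and waits until $r$ inner products have returned. Reisizadeh, Prakash, Pedarsani and Avestimehr asked for the integer loads that minimize the expected waiting time. They solved the problem in the limit of many workers, with bounded parameters and real-valued loads. We determine how well it can be solved for a given cluster, when run-times scale linearly with the load.

For independent run-times that satisfy a tail condition, we give a deterministic algorithm that is within a factor $1+\varepsilon$ of optimal for every $n$ and $r$. Its running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input size. The condition covers all shifted exponential laws, shifted Weibull laws with shape bounded away from zero, and Pareto laws with index at least a fixed $\beta>1$. The algorithm extends to a monetary budget, which it exceeds by a factor of at most $1+\varepsilon$.

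Conversely, the problem is strongly NP-hard for shifted exponential workers with unrestricted parameters. Under the Exponential Time Hypothesis, a running time exponential in a power of $1/\varepsilon$ is therefore necessary. Without the tail condition, no polynomial-time approximation scheme exists unless P = NP. If the run-times may also be dependent, approximation within $n^{1-\varepsilon}$ is NP-hard.

**Index Terms**—Coded computation, heterogeneous clusters, load allocation, approximation schemes, NP-hardness.

## I. Introduction

Large computations are commonly spread over rented machines whose speeds differ and fluctuate. If the job is simply partitioned, the slowest machine sets the pace. Lee *et al.* [2] showed how erasure codes avoid this for matrix-vector multiplication. The workers multiply coded rows by the input vector, and any sufficiently large set of results determines the output.

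On a heterogeneous cluster, one must also decide how many rows each worker receives. A larger load contributes more, but arrives later. Reisizadeh *et al.* [1] formulated the problem of minimizing the expected waiting time over all loads, and described it as intractable, without a hardness proof. Their Heterogeneous Coded Matrix Multiplication (HCMM) algorithm maximizes the expected number of returned rows instead. It is asymptotically optimal for many shifted exponential or Weibull workers with bounded parameters, when loads are treated as real numbers. For the budget-constrained problem, they select machines heuristically.

Later work has largely followed this approach. Kim, Park and Choi [3] attain a latency lower bound for large clusters made of groups of workers. Sun *et al.* [4], [5] optimize approximate completion times with several masters and with communication delays. The NP-hardness result in [4] concerns the assignment of workers to masters. Yang, Pedarsani and Avestimehr [6] solve a deadline problem for workers with two possible speeds. To our knowledge, neither a hardness proof nor an approximation scheme has been published for the original problem of [1].

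We provide both. Under a tail condition that includes the models of [1], the problem has an efficient polynomial-time approximation scheme, with no assumption on the size of the cluster or on the spread of its speeds. Already for shifted exponential workers, it has no fully polynomial scheme unless P = NP. We also show that some tail condition is necessary.

The closest algorithmic results concern one threshold probability of a sum of independent variables. Li and Yuan [7] use Poisson approximation to obtain an additive error $\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$, after relaxing the threshold. De [8] keeps the threshold exact for Bernoulli variables, variables with a common small support, and hypercontractive variables. Daskalakis *et al.* [9] give an efficient additive scheme for storage allocation with survival probabilities bounded away from zero. We borrow Poisson signatures from [7], and the distinction between discrete and Gaussian sums from Daskalakis and Papadimitriou [10], also used in [8]. The use of a program with few integer variables follows Jansen [11].

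The main obstacle is that decoding needs all $r$ rows. A shortfall can be repaired by slightly enlarging large loads, but a load of one or two rows cannot be enlarged slightly. Such loads are typical when $r=\Theta(n)$. We describe an allocation by a short *template*, and realize the template by a rounding procedure that preserves the deterministic part of the small loads exactly. A tail bound that holds uniformly over all allocations then converts deadline guarantees into a guarantee on the mean. For hardness, we use nearly deterministic workers to write a graph into the progress curve of the cluster, so that the best loads for a few slow workers identify a clique.

**Notation.** We write $[n]=\{1,\dots,n\}$. The total variation and Kolmogorov distances are $d_{\mathrm{TV}}$ and $d_{\mathrm K}$. Constants in $O(\cdot)$ are absolute unless stated otherwise. The standard tools that we use are stated in the Appendix.

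## II. Problem Formulation and Main Results

This section recalls the model of [1] and states our four theorems.

### A. Computation Model

The master wants $\mathbf{Ax}$, where $\mathbf A$ has $r$ rows. An *allocation* is a vector $\boldsymbol\ell=(\ell_1,\dots,\ell_n)$ of non-negative integers. Worker $i$ receives $\ell_i$ coded rows and returns their inner products with $\mathbf x$ in one message. Any $r$ inner products suffice for decoding.

### B. Network Model

Worker $i$ finishes at time $\ell_iZ_i$, where $Z_i>0$ is its random time per row. The $Z_i$ are independent, except in Theorem 4(b). The shifted Weibull model is

$$\Pr[Z_i>t]=e^{-(\mu_i(t-a_i))^{\alpha_i}},\qquad t\ge a_i>0,$$

and the shifted exponential model is the case $\alpha_i=1$. The waiting time is

$$T(\boldsymbol\ell)=\inf\Big\{t:\ \sum_i\ell_i\mathbf 1\{\ell_iZ_i\le t\}\ge r\Big\}.$$

Worker $i$ has a rational price $c_i\ge0$ per unit time. The price of an allocation is $c(\boldsymbol\ell)=\sum_ic_i\mathbf 1\{\ell_i>0\}$.

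### C. Problem Formulation

The problem posed in [1] is

$$\mathcal P_{\mathrm{main}}:\qquad \underset{\boldsymbol\ell}{\text{minimize}}\quad \mathbb E[T(\boldsymbol\ell)].$$

An allocation is *feasible* if $\sum_i\ell_i\ge r$. A load above $r$ can always be lowered to $r$ without increasing $T$.

**Assumptions.** Let $N$ be the input size, with $r$ written in binary. For the algorithms, we assume that each distribution function can be evaluated at rational points to $b$ bits, in time polynomial in $N$, $b$ and the length of the point. We also assume $Z_i\ge2^{-\mathrm{poly}(N)}$ and $\mathbb E[Z_i]\le2^{\mathrm{poly}(N)}$.

Let $H_i(t)=-\ln\Pr[Z_i>t]$, and fix constants $\beta>1$ and $\lambda_0\ge1$. The *tail condition* is

$$H_i(\lambda t)\ \ge\ H_i(t)+\beta\min\{H_i(t),1\}\ln\lambda\qquad(t>0,\ \lambda\ge\lambda_0).\tag{1}$$

It holds for any cluster that mixes the following kinds of workers.

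- *Shifted Weibull, with $\alpha_i\ge\alpha$ for a fixed $\alpha>0$ and arbitrary $a_i,\mu_i$.* Here $H_i(\lambda t)\ge\lambda^\alpha H_i(t)$, so it suffices to take $\lambda_0$ large.
- *Pareto, with index at least $\beta$.* Here $H_i(\lambda t)\ge H_i(t)+\beta\ln\lambda$ whenever $H_i(t)>0$.
- *Any law supported on an interval $[a_i,\lambda_0a_i]$.* Here $H_i(t)>0$ implies $H_i(\lambda t)=\infty$.

### D. Main Results

**Theorem 1.** *Suppose that the run-times are independent and satisfy (1). For every $n$, $r$ and $\varepsilon\in(0,1)$, a deterministic algorithm computes in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N)$ a list of allocations $\boldsymbol\ell'$ and numbers $\widehat T(\boldsymbol\ell')\ge\mathbb E[T(\boldsymbol\ell')]$ with the following property. For every feasible $\boldsymbol\ell$, some member of the list satisfies*

$$c(\boldsymbol\ell')\le c(\boldsymbol\ell),\qquad \widehat T(\boldsymbol\ell')\le(1+\varepsilon)\,\mathbb E[T(\boldsymbol\ell)].$$

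*In particular, the member with the smallest $\widehat T$ solves $\mathcal P_{\mathrm{main}}$ within a factor $1+\varepsilon$. The polynomial in $1/\varepsilon$ depends only on $\beta$ and $\lambda_0$.*

*Remark 1.* Integrality matters even as $n\to\infty$. Take identical shifted exponential workers with $a=1$, a large fixed $\mu$, and $r/n\to1-\mu^{-2}$. The HCMM load is $(r/n)(1+\Theta(1/\mu))$, slightly above one. Rounding it up, as in the simulations of [1], gives $T\ge2$. Unit loads give $\mathbb E[T]\to1+2\ln(\mu)/\mu$.

Theorem 1 rests on a result for deadlines that needs no tail condition.

**Theorem 2.** *Suppose that the run-times are independent. Given deadlines $t_1<\dots<t_J$ and $\delta\in(0,1)$, a deterministic algorithm computes in time $2^{\mathrm{poly}(J/\delta)}\mathrm{poly}(N)$ a list of allocations with the following property. For every allocation $\boldsymbol\ell$, some member satisfies $c(\boldsymbol\ell')\le c(\boldsymbol\ell)$ and*

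$$\Pr[T(\boldsymbol\ell')\le(1+\delta)t_j]\ \ge\ \Pr[T(\boldsymbol\ell)\le t_j]-\delta\qquad\text{for all }j\in[J].$$

The next theorem shows that the form of the running time in Theorem 1 cannot be improved.

**Theorem 3.** *For shifted exponential workers, it is NP-hard to solve $\mathcal P_{\mathrm{main}}$ within a factor $1+n^{-10}$. This holds even if $r\le n\le2r$ and every $a_i$ and $\mu_i$ is a ratio of positive integers bounded by a polynomial in $n$. Hence there is no fully polynomial approximation scheme unless P = NP. Under the Exponential Time Hypothesis, there is no scheme with running time $2^{(1/\varepsilon)^{o(1)}}\mathrm{poly}(N)$.*

**Theorem 4.** *(a) There is a constant $\varepsilon_0>0$ such that, for independent finitely supported run-times, it is NP-hard to solve $\mathcal P_{\mathrm{main}}$ within a factor $1+\varepsilon_0$, even for $r=2$.*

*(b) Suppose that $(Z_1,\dots,Z_n)$ has an arbitrary joint law, given as a list of outcomes and probabilities. For every fixed $\varepsilon>0$, it is NP-hard to solve $\mathcal P_{\mathrm{main}}$ within a factor $n^{1-\varepsilon}$. Giving every worker $r$ rows is always within a factor $n$.*

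*Remark 2.* Theorems 1 and 2 also hold for real-valued loads, by Lemma 1 below. The hardness results are for integer loads, as defined in [1]. The instances in Theorem 3 do not satisfy the assumption $a_i,\mu_i=\Theta(1)$ used in the asymptotic analysis of [1].

## III. The Proposed Scheme and Proofs of Theorems 1 and 2

We prove Theorem 2 first. After decreasing $\delta$, we may assume that $B=1/\delta$ is an integer exceeding both $J$ and a large absolute constant. It suffices to prove the theorem with errors $O(\delta)$ in place of $\delta$.

### A. Reducing the Number of Rows and Loads

In the next lemma, a subscript on $T$ gives the number of rows needed for decoding.

**Lemma 1.** *Let $\boldsymbol\ell$ be a non-negative real vector, and put $\ell_i'=\lfloor\ell_i(r'+n)/r\rfloor$. Then $c(\boldsymbol\ell')\le c(\boldsymbol\ell)$ and, for every outcome,*

$$T_{r'}(\boldsymbol\ell')\le\frac{r'+n}{r}\,T_r(\boldsymbol\ell).$$

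*Proof.* A set of workers whose old loads total at least $r$ has new loads totaling at least $(r'+n)-n$. Each finishing time is multiplied by at most $(r'+n)/r$. ∎

Let $r_0=nB$. If $r>r_0$, we pass from $r$ to $r_0$ and back, rescaling the deadlines accordingly. This loses a factor $(1+n/r_0)(1+n/r)\le(1+\delta)^2$. We may therefore assume $r\le nB$. For real-valued loads and any $r$, one passes to $r_0$ in the same way and multiplies the output by $r/r_0$.

Call the loads $1,\dots,B$ *small*. Call the real numbers $B(1+\delta)^h$, $h\ge1$, *large*, keeping them up to the first one that is at least $r$. Let $\Lambda$ consist of $0$, the small loads and the large loads. Rounding every load above $B$ up to a large load multiplies $T$ by at most $1+\delta$. After multiplying the deadlines by $1+\delta$, we thus need only compete with vectors in $\Lambda^n$. Integrality is restored at the end.

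An *option* is a pair $(i,\ell)\in[n]\times\Lambda$. For $\ell>0$, let $p_j(i,\ell)$ be a rational number in $[0,1]$ within $\delta/n$ of $\Pr[\ell Z_i\le t_j]$. Taking running maxima makes these numbers non-decreasing in $j$. At any one deadline, using them as the true probabilities changes the probability of every event by at most $\delta$. We do so from now on.

When the deadline is understood, we write $p$ for the finishing probability of an option. We write $S$ and $Y$ for the numbers of rows returned by workers with small and with large loads. These two variables are independent.

### B. The Template of an Allocation

Fix a target $\boldsymbol\ell\in\Lambda^n$, and put

$$\gamma=\delta^8,\qquad\sigma_0=B/\gamma=\delta^{-9}.$$

The first two constructions below are made separately at each deadline.

**Small loads.** Let $\sigma$ be the least number of the form $\sigma_0(1+\delta)^h$, $h\ge0$, with $\sigma^2\ge\operatorname{Var}S$. The deadline is *discrete* if $\sigma=\sigma_0$, and *Gaussian* otherwise. Define the following quantities.

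| Deadline | Center $M$ | Spread $w$ | Mesh $u$ |
|---|---|---|---|
| Discrete | sum of the small loads with $p>1/2$ | $2\sigma_0^2$ | $1$ |
| Gaussian | $\mathbb E[S]$ | $\sigma$ | $\delta\sigma$ |

In both cases,

$$\mathbb E|S-M|\le w.\tag{2}$$

In the discrete case, this follows from $\ell\min\{p,1-p\}\le2\ell^2p(1-p)$.

The *deficit* is $\Delta=r-M$. Consider the multiples of $u$ in $[-B^2w,B^2w]$, together with the numbers $B^2w(1+\delta)^h$, $h\ge1$. Let $\bar\Delta$ be the least of these that is at least $\Delta$.

**Large loads.** For $k\in[B-1]$, let $y_k=\min\{y:\Pr[Y\le y]\ge k\delta\}$. If $y_k>0$, let $x_k$ be the largest number of the form $B(1+\delta)^h$ that is at most $y_k$. We call the $x_k$ *levels*.

A level $x$ satisfies $\Pr[Y\le2x]\ge\delta$. Since $1-e^{-z}\ge\frac12\min\{z,1\}$,

$$\delta e^{-2}\le\mathbb E[e^{-Y/x}]\le\exp\Big(-\tfrac12\sum_{\ell_i\text{ large}}p\,\min\{\ell_i/x,1\}\Big).$$

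Consequently,

$$\sum_{\ell_i\text{ large}}p\,\min\{\ell_i/x,1\}\le4+2\ln B\le B.\tag{3}$$

An option with a large load $\ell$ is *fine* at level $x$ if $\ell\le\gamma x$, and *coarse* otherwise.

**Exceptional options.** An option is *exceptional* if, at some deadline, one of the following holds:

- the deadline is discrete, the load is small, and $\min\{p,1-p\}>\gamma$;
- the option is coarse at some level, and $p>\gamma$.

All other options are *ordinary*. The target uses at most $2\sigma_0^2/\gamma$ options of the first kind per deadline. By (3), it uses at most $B/\gamma^2$ of the second kind per level. Hence it uses at most $\delta^{-28}$ exceptional options in total.

The *type* of an exceptional option consists of its load and, for every $j$, the values $\mathbf 1\{p_j>1/2\}$ and $\lfloor p_j/\delta^{31}\rfloor$.

**Statistics.** A *statistic* is a function on options. Its *total* is its sum over the options used by an allocation. At each deadline we introduce the following statistics, each equal to zero outside the stated options.

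1. If the deadline is Gaussian: the *mean statistic* $\ell p/\sigma$, and also $\ell^2p(1-p)/\sigma^2$, on options with small loads.
2. If it is discrete: for each small load and each of the two sides $p\le1/2$ and $p>1/2$, the value $\min\{p,1-p\}$ on the ordinary options with that load and side.
3. For each level $x$: the value $\ell p/x$ on fine options.
4. For each level $x$ and each possible value of $\min\{\ell,x\}$ on coarse options: the value $p$ on the ordinary coarse options with that value.

Item 4 gives $O(B\ln B)\le B^2$ statistics per level. The number $D$ of all statistics is therefore $O(B^3\ln B)\le\delta^{-4}$.

Every statistic takes values in $[0,\gamma]$. On two exceptional options of the same type, its values differ by at most $\delta^{31}$. By (3) and the definition of $\sigma$, the target's totals are at most $2\sigma_0^2$, except possibly for the mean statistics.

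**Definition 1 (Template).** The template of $\boldsymbol\ell$ records:

- $\sigma$, $\bar\Delta$ and the levels, at each deadline;
- the multiset of types of its exceptional options;
- for each statistic other than the mean statistics, an interval $[h\delta^3,(h+1)\delta^3]$, $h\in\mathbb Z$, containing its total.

A template determines which options are exceptional, and it determines all the statistics. It has $\mathrm{poly}(B)$ entries. Since $r\le nB$, each entry has at most $2^{\mathrm{poly}(B)}\ln(3n)$ possible values. The inequality $(\ln z)^k\le k!\,z$ for $z\geq 1$ shows that there are at most $2^{\mathrm{poly}(B)}n$ candidate templates. They can be enumerated without knowing $\boldsymbol\ell$.

### C. Realizing a Template

Primes will denote quantities of a second vector $\boldsymbol\ell'$. For $\boldsymbol\ell'$ we keep the target's levels, statistics and classification of deadlines.

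**Lemma 2.** *Given only the template of $\boldsymbol\ell$, one can find in time $2^{\mathrm{poly}(B)}\mathrm{poly}(N)$ a vector $\boldsymbol\ell'\in\Lambda^n$ such that:*

1. *$c(\boldsymbol\ell')\le c(\boldsymbol\ell)$;*
2. *$\boldsymbol\ell'$ and $\boldsymbol\ell$ have the same multiset of exceptional types;*
3. *their totals differ by at most $3\delta^3$ for every statistic other than the mean statistics;*
4. *$\Delta'\le\bar\Delta$ at discrete deadlines, and $\Delta'\le\bar\Delta+\delta\sigma$ at Gaussian deadlines.*

*Proof.* We divide the options into groups. Each exceptional type is one group. Ordinary options with a small load and some $p_j>1/2$ are grouped by their load and the first such $j$. All remaining ordinary options form one group. There are at most $B^2+1$ ordinary groups. At every discrete deadline, the center depends only on the number of options chosen from each group.

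Introduce variables $z_{i\ell}\ge0$ with $\sum_\ell z_{i\ell}=1$ for each worker. Price, centers and totals extend linearly to $z$. Minimize the price subject to these constraints:

- the sum of $z$ over each exceptional group equals the multiplicity in the template;
- the sum of $z$ over each ordinary group is an integer;
- the totals lie in the recorded intervals, and $r-M\le\bar\Delta$ at each deadline.

The target is feasible for this program. The program has at most $B^2+1$ integer variables, so it can be solved in the stated time.

Now fix all group sums and all $D$ totals at the values found. Let $z$ be a minimum-price vertex of the resulting polytope. Form a bipartite multigraph $(\mathcal V,\mathcal E)$ in which each option with $0<z_{i\ell}<1$ is an edge between its worker and its group, and omit isolated vertices. Every vertex has degree at least two, since the sum of $z$ at each vertex is an integer.

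Consider the edge weightings whose sum at every vertex is zero. They form a space of dimension at least $|\mathcal E|-|\mathcal V|$. No nonzero element of this space can preserve all $D$ totals, because $z$ could then be moved along it in both directions. Hence $|\mathcal E|-|\mathcal V|\le D$, and

$$\sum_{v\in\mathcal V}(\deg v-2)\le2D.$$

All summands are non-negative. The number of edges at ordinary groups is therefore at most $2D+2(B^2+1)\le3\delta^{-4}$.

Keep the integral coordinates of $z$, drop the constraints on totals, and minimize the price subject to the same worker and group sums. This is a transportation problem, so it has an integral optimum $\boldsymbol\ell'$ whose price is at most that of $z$. Group sums are unchanged. This proves properties 1 and 2, and the discrete part of property 4.

In this last step, ordinary options change any total by at most $3\delta^{-4}\gamma$. Within each exceptional group, the mass is preserved and the values differ by at most $\delta^{31}$. Thus every total changes by at most

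$$3\delta^{-4}\gamma+\delta^{-28}\delta^{31}\le2\delta^3.$$

This proves property 3. At a Gaussian deadline, the center is $\sigma$ times the total of the mean statistic, which gives the rest of property 4. ∎

### D. Comparison with the Target Allocation

**Lemma 3.** *At every deadline, the vector $\boldsymbol\ell'$ of Lemma 2 satisfies*

$$\Pr[S'+(1+14\delta)Y'\ge r]\ \ge\ \Pr[S+Y\ge r]-O(\delta).$$

*Proof.* We use two couplings. First, pair the exceptional workers of $\boldsymbol\ell$ and $\boldsymbol\ell'$ by type. Their returns can all be made equal, except with probability $\delta^{-28}\delta^{31}=\delta^3$.

Second, each total in items 2 and 4 of the list of statistics is the mean of a count of independent events, each of probability at most $\gamma$. By Poisson approximation, the corresponding counts for $\boldsymbol\ell$ and $\boldsymbol\ell'$ are within total variation distance $2\gamma+3\delta^3$.

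*Small loads.* We claim that, for every $y\ge0$,

$$\Pr[r-S'\le(1+5\delta)y]\ \ge\ \Pr[r-S\le y]-O(\delta).\tag{4}$$

Put $W=S-M$ and $W'=S'-M'$, so that $r-S=\Delta-W$.

At a discrete deadline, $W$ is the contribution of the exceptional workers plus a fixed linear combination of $2B$ independent counts. These count the finished workers with $p\le1/2$ and the unfinished workers with $p>1/2$. The two couplings give $d_{\mathrm{TV}}(W,W')=O(\delta)$.

At a Gaussian deadline, both variances are $\sigma^2(1+O(\delta))$, and all summands are bounded by $B\le\gamma\sigma$. By the Berry–Esseen theorem, $W$ and $W'$ are within Kolmogorov distance $O(\delta)$ of $\mathcal N(0,\sigma^2)$.

In both cases $d_{\mathrm K}(W,W')=O(\delta)$. By (2), each of $|W|$ and $|W'|$ is at most $Bw$ with probability $1-O(\delta)$. There are now three cases.

- If $\Delta<-B^2w$, then $\Delta'\le-Bw$. Hence $r-S'\le0$ with probability $1-O(\delta)$.
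- If $|\Delta|\le B^2w$ and the deadline is discrete, then $\Delta$ is an integer, so $\Delta'\le\bar\Delta=\Delta$. If the deadline is Gaussian, then $\Delta'\le\Delta+2\delta\sigma$, and this shift changes normal probabilities by $O(\delta)$.
- If $\Delta>B^2w$, then $r-S\ge(1-\delta)\Delta$ and $r-S'\le(1+3\delta)\Delta$, each with probability $1-O(\delta)$. For $y<(1-\delta)\Delta$, the probability on the right of (4) is $O(\delta)$. For all other $y$, the one on the left is $1-O(\delta)$.

This proves (4).

*Large loads.* We claim that, for every real $y$,

$$\Pr[(1+6\delta)Y'\ge y]\ \ge\ \Pr[Y\ge y]-O(\delta).\tag{5}$$

Fix a level $x$ and cap each worker's return at $x$. This leaves the event $\{Y\ge x\}$ unchanged. Write the capped sum as $U+V$, where $U$ comes from fine options and $V$ from coarse options. There are at most $B^2$ coarse counts, so the couplings give $d_{\mathrm{TV}}(V,V')=O(\delta)$.

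By (3) and Lemma 2, $\mathbb E[U]\le Bx$ and $|\mathbb E[U']-\mathbb E[U]|\le3\delta^3x$. Both variances are therefore at most $\gamma x\cdot2Bx$. By Chebyshev's inequality, each of the events

$$U\le\mathbb E[U]+\delta x,\qquad U'\ge\mathbb E[U]-2\delta x$$

has probability $1-O(\delta)$. Comparing $V$ and $V'$ at the threshold $x-\mathbb E[U]-\delta x$ gives

$$\Pr[Y'\ge(1-3\delta)x]\ge\Pr[Y\ge x]-O(\delta).$$

We have $x_k\le y_k\le(1+\delta)x_k$ and $\Pr[Y\ge y_k]\ge1-k\delta$. Hence

$$\Pr[(1+6\delta)Y'\ge y_k]\ge1-k\delta-O(\delta),$$

which is also trivially true when $y_k=0$. Given $y$, take the least $k$ with $y_k\ge y$. Then $\Pr[Y\ge y]\le1-(k-1)\delta$, and (5) follows. If no such $k$ exists, then $\Pr[Y\ge y]\le\delta$, and (5) again holds.

*Combining the two parts.* Take $S,S',Y,Y'$ mutually independent. Apply (5) conditionally on $S'$, and then (4) conditionally on $Y$:

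$$\begin{aligned}\Pr[r-S'\le(1+5\delta)(1+6\delta)Y']&\ge\Pr[r-S'\le(1+5\delta)Y]-O(\delta)\\&\ge\Pr[r-S\le Y]-O(\delta).\end{aligned}$$

Since $(1+5\delta)(1+6\delta)\le1+14\delta$, the lemma follows. ∎

**Algorithm 1: Template allocation**

1. Reduce to $r\le nB$, and form $\Lambda$ and the numbers $p_j(i,\ell)$.
2. For each candidate template, solve the program of Lemma 2. If it is feasible, round its solution as in that lemma.
3. In each resulting vector, replace every large load $\ell$ by $\min\{r,\lceil(1+14\delta)\ell\rceil\}$.
4. Undo the reduction of Step 1 and output the list.

*Proof of Theorem 2.* The running time follows from Lemma 2 and the number of templates. One candidate is the template of the target, and it produces a vector that satisfies Lemmas 2 and 3.

Large loads exceed $1/\delta$, so Step 3 multiplies each finishing time by at most $1+15\delta$. It does not change the price. If $S'+(1+14\delta)Y'\ge r$ at a deadline $t$, the new integer allocation therefore completes by time $(1+15\delta)t$. Lemma 3 and the reductions of Section III-A give the theorem. ∎

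### E. From Deadlines to the Expected Waiting Time

An additive error in probability does not by itself control the mean. The following lemma, proved in the Appendix, supplies the missing bound.

**Lemma 4.** *Suppose that the run-times are independent and satisfy (1). For every allocation and every $t$ with $\Pr[T>t]\le1/6$,*

$$\Pr[T>\lambda t]\le3\lambda^{-\beta}\qquad\text{for all }\lambda\ge\lambda_0.$$

*Proof of Theorem 1.* It suffices to obtain a factor $1+O(\varepsilon)$. By Lemma 1, we may assume $r\le\lceil n/\varepsilon\rceil$. Choose $L\ge24\lambda_0$, polynomial in $1/\varepsilon$, such that

$$\frac{3\cdot24^\beta L^{1-\beta}}{\beta-1}\le\varepsilon,$$

and put $\delta=\varepsilon/L$.

Let $m=\mathbb E[T(\boldsymbol\ell)]$ for a feasible target with loads at most $r$. Since $\min_iZ_i\le T\le r\sum_iZ_i$, one of $\mathrm{poly}(N)$ powers of two, say $\zeta$, lies in $[m,2m]$. For each candidate $\zeta$, apply Theorem 2 to the deadlines $t_j=\varepsilon\zeta(1+\varepsilon)^{j-1}$, ending at the first $t_J\ge L\zeta$. Output all feasible allocations in the resulting lists.

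For the correct $\zeta$, let $\boldsymbol\ell'$ be the member matching $\boldsymbol\ell$. Let $F$ and $G$ be the survival functions of $T(\boldsymbol\ell)$ and $T(\boldsymbol\ell')/(1+\delta)$. Then $G(t_j)\le F(t_j)+\delta$, and monotonicity gives

$$\int_0^{t_J}G\ \le\ t_1+\sum_{j<J}(t_{j+1}-t_j)\big(F(t_j)+\delta\big)\ \le\ (1+\varepsilon)m+3\varepsilon\zeta.$$

Some deadline lies in $[12\zeta,24\zeta]$. At that deadline, Markov's inequality gives $G\le1/12+\delta\le1/6$. By Lemma 4,

$$\int_{t_J}^\infty G\ \le\ \int_{L\zeta}^\infty3(24\zeta/t)^\beta\,dt\ \le\ \varepsilon\zeta.$$

Thus $\mathbb E[T(\boldsymbol\ell')]\le(1+O(\varepsilon))m$.

It remains to compute $\widehat T$ for each member. Its survival function can be evaluated by convolving the workers' returns, truncated at $r$. By repeated doubling, find $t_*$ with $\Pr[T>t_*]\le1/6$ and $\Pr[T>t_*/2]\ge1/8$. Then $\mathbb E[T]\ge t_*/16$.

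By Lemma 4, the integral of the survival function beyond $Lt_*$ is at most $\varepsilon t_*$. A Riemann sum with step $\varepsilon t_*$ determines the remaining integral within $O(\varepsilon t_*)$. In time $\mathrm{poly}(N,1/\varepsilon)$, we therefore obtain $\widehat T$ with $\mathbb E[T]\le\widehat T\le(1+O(\varepsilon))\mathbb E[T]$. ∎

## IV. Hardness of Load Allocation and Proofs of Theorems 3 and 4

### A. Shifted Exponential Workers

*Proof of Theorem 3.* We reduce from Clique. Consider a graph on $[\nu]$ and an integer $2\le k\le\nu$. We may assume that $\nu$ is large, and $o(\cdot)$ refers to $\nu\to\infty$. Put

$$R=3\nu^3,\quad L=R^3,\quad r=5L,\quad\eta=L^{-3},\quad\kappa=\frac1{42(2R+1)}.$$

Give vertex $v$ the label $s_v=v+2\nu v^2\le R$ and the load $w_v=L+s_v$. The sum $s_u+s_v$ determines $u+v$ through its residue modulo $2\nu$, and then determines $u^2+v^2$. It therefore determines the multiset $\{u,v\}$. Set $e(s)=1$ if $s=s_u+s_v$ for an edge $uv$, and $e(s)=0$ otherwise.

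**The progress curve.** We define a function $\tau$ from the non-negative integers to $[0,1]$. Its value at $y$ is determined by either of

$$A_1(y)=\int_{\tau(y)}^1t\,dt,\qquad A_2(y)=\int_{\tau(y)}^1t^2\,dt.$$

Set $\tau(y)=1$ for $y<w_1$ and $\tau(y)=0$ for $y\ge r$. Prescribe

$$A_1(w_v)=w_v\Big(\frac1{8L}-\frac{\eta\kappa(k-1)s_v}{L^2}\Big),\qquad v\in[\nu],\tag{6}$$

$$A_2(2L+s)=\frac17+\kappa\big(s+e(s)\big),\qquad0\le s\le2R.\tag{7}$$

At all other integers, put $\tau(y)=\tau(y-1)$.

The values in (6) equal $1/8+O(R/L)$. They increase with $v$, since the subtracted term contributes $o(1/L)$. The values in (7) are non-decreasing and lie in $[1/7,1/6]$, which corresponds to $0.15<A_1<0.19$. Hence $\tau$ is non-increasing, and $\tau(y)\ge3/4$ for $y<r$.

Every $y\in[r]$ that is not a vertex load satisfies

$$\frac{A_1(y)}y\le\frac1{8L}-\frac1{16L^2}.\tag{8}$$

For $y<2L$, this follows from $A_1(y)\le(y-1)/(8L)$. For $2L\le y\le r$, the ratio is at most $1/(10L)$.

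**An idealized cluster.** Take $r$ *clock workers*, with deterministic times per row $\tau(0),\dots,\tau(r-1)$. Add $k$ *slow workers*, whose times per row are exponential with rate $\eta$.

If every clock has load one, then $T\le1$. Otherwise the clocks return fewer than $r$ rows before time $3/2$, so $\mathbb E[T]\ge\frac32(1-2k\eta)>1$. Every optimal allocation therefore gives the clocks unit loads. Using an idle worker never hurts, so we may take the slow workers' loads $\ell_1,\dots,\ell_k$ in $[r]$.

If the slow workers have returned $y$ rows by time $t$, the job is complete exactly when $t\ge\tau(y)$. For $t<1$, put $x_i=\eta t/\ell_i$. Up to a total error $O(k^3\eta^3)$, the set of finished slow workers has the following law:

- it equals $\{i\}$ with probability $x_i-x_i^2/2-x_i\sum_{j\ne i}x_j$;
- it equals $\{i,j\}$ with probability $x_ix_j$;
- it is otherwise empty.

Integrating the completion probability over $[0,1]$ gives

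$$1-\mathbb E[T]=\eta\sum_i\frac{A_1(\ell_i)}{\ell_i}+\eta^2Q+O(k^3\eta^3),\tag{9}$$

where

$$Q=\sum_{i<j}\frac{A_2(\ell_i+\ell_j)-A_2(\ell_i)-A_2(\ell_j)}{\ell_i\ell_j}-\sum_i\frac{A_2(\ell_i)}{2\ell_i^2}.$$

Since $|Q|\le k^2$, equations (6) and (8) show that an allocation using a non-vertex load is worse than any allocation using only vertex loads. The difference is at least $\eta/(16L^2)-O(k^2\eta^2)>0$.

So let $\ell_i=w_{v_i}$, and let $E$ be the number of pairs $i<j$ for which $v_iv_j$ is an edge. With $b=(1-(3/4)^{3/2})/3$, we have

$$A_2(\ell_i)=b+O(R/L),\qquad\frac1{\ell_i\ell_j}=\frac{1+O(R/L)}{L^2}.$$

Equation (7) now gives

$$L^2Q=\binom k2\Big(\frac17-2b\Big)-\frac{kb}2+\kappa(k-1)\sum_is_{v_i}+\kappa E+O(k^2R/L).$$

In (9), the term containing $\sum_is_{v_i}$ cancels against the correction in (6). Therefore

$$\mathbb E[T]=T_0-g\,\big(E+o(1)\big),\tag{10}$$

where

$$g=\frac{\kappa\eta^2}{L^2}\ge L^{-9},\qquad T_0=1-\frac{k\eta}{8L}-\frac{\eta^2}{L^2}\Big[\binom k2\Big(\frac17-2b\Big)-\frac{kb}2\Big].$$

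The $o(1)$ term is $O(k^2R^2/L+k^3R/L)=O(1/\nu)$. The maximum of $E$ is $\binom k2$ if the graph has a $k$-clique, and at most $\binom k2-1$ otherwise.

**The shifted exponential cluster.** Let $\rho=L^{-11}$. For clock $y$, take $\mu=1/\rho$ and let $a$ be $\tau(y)$ rounded up to a multiple of $\rho$. For each slow worker, take $a=\rho$ and $\mu=\eta$. These parameters have the required form, and $n=r+k\le2r$.

Under the natural coupling, no worker becomes faster, so the optimum does not decrease. In an optimal allocation of the idealized cluster, each slow worker is delayed by at most $r\rho$. The expected sum of the clock delays is at most $2r\rho$. The optimum thus increases by at most $3r\rho=o(g)$.

Since $n^{-10}=o(g)$, an allocation within a factor $1+n^{-10}$ of optimal has mean $T_0-g(\max E+o(1))$. That mean can be computed within $o(g)$ in polynomial time, as in the proof of Theorem 1. This decides Clique.

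Finally, $n$ is polynomial in $\nu$. A scheme with running time $2^{(1/\varepsilon)^{o(1)}}\mathrm{poly}(N)$ would thus decide Clique in time $2^{\nu^{o(1)}}$, contradicting the Exponential Time Hypothesis [12]. ∎

### B. Arbitrary Tails and Dependent Workers

*Proof of Theorem 4(a).* We reduce from Max-Cut. For some constant $\varepsilon_1>0$, it is NP-hard to find a cut within $\varepsilon_1m$ edges of the maximum in a graph with $m$ edges [13]. Let the edges be $e_1,\dots,e_m$, let $d_v$ be the degree of $v$, and let $\rho>0$ be a small rational constant. Each edge will be tested on its own time scale.

Put $r=2$. There are two main workers. The first has $Z_1=1$. The second takes values in $\{1,8,\dots,8^m\}$, with

$$\Pr[Z_2>t]=\frac\rho m\,2^{1-j}\qquad\text{for }8^{j-1}\le t<8^j,\ j\in[m].$$

There is also one worker for each vertex $v$. With probability $3\rho d_v/m$ it is *early*, with $Z_v=1/4$. Otherwise it tosses a fair coin for each incident edge $e_j$, in increasing order of $j$, and takes $Z_v=8^j/2$ at the first head. If there is no head, $Z_v=8^m$.

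Let $P\ge1-6\rho$ be the probability that no worker is early. Unless both main workers have load one, $\mathbb E[T]\ge2P$. Suppose that they both have load one. We may assume that every vertex has load one or two, which defines a cut. Let $n_j$ be the number of endpoints of $e_j$ with load one.

On $[0,1)$, the survival function of $T$ has integral

$$1-\frac12\sum_{v:\,\ell_v=2}\frac{3\rho d_v}m+O(\rho^2)=1-3\rho+\frac{3\rho}{2m}\sum_jn_j+O(\rho^2).$$

From time one onward, the job is unfinished exactly when all workers except the first are unfinished. The survival function equals $P(\rho/m)8^{1-j}$ on $[8^{j-1},8^j/2)$, and $2^{-n_j}$ times this value on $[8^j/2,8^j)$. Its integral over these two intervals is

$$\frac{P\rho}m\big(3+4\cdot2^{-n_j}\big)=\frac{P\rho}m\Big(7-\frac32n_j-\frac12\mathbf 1\{n_j=1\}\Big).$$

Summing gives

$$\mathbb E[T]=1+4\rho-\frac{\rho}{2m}\,|\text{cut}|+O(\rho^2).$$

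Choose $\rho$ sufficiently small compared with $\varepsilon_1$, and put $\varepsilon_0=\rho^2$. An allocation within a factor $1+\varepsilon_0$ of optimal then gives both main workers load one, and its cut is within $\varepsilon_1m$ edges of the maximum. ∎

*Proof of Theorem 4(b).* At time $T(\boldsymbol\ell)$, some finished worker has load at least $r/n$. Hence $r\min_iZ_i\le nT(\boldsymbol\ell)$, which proves the upper bound.

For hardness, take a graph with $n$ vertices, $m\ge1$ edges and independence number $\alpha$. Use one worker per vertex, and put $r=n$. With probability $1-1/n$, all $Z_i$ equal one. For each edge, with probability $1/(nm)$, its two endpoints have $Z_i=1$ and all other workers have $Z_i=n^2m$.

Give load $\lceil n/\alpha\rceil$ to the vertices of a maximum independent set, and load $n$ to the others. Then $\mathbb E[T]\le\lceil n/\alpha\rceil+1\le3n/\alpha$.

Conversely, suppose that an allocation has $\mathbb E[T]<n/4$. Every edge $uv$ satisfies $\ell_u+\ell_v\ge n$, since otherwise its outcome alone contributes at least $n$ to the mean. In the outcome where all $Z_i=1$, the job ends at a time $t\le2\mathbb E[T]<n/2$. The workers with load at most $t$ therefore form an independent set of size at least $n/t$.

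If $\mathbb E[T]\ge n/4$, take a single vertex instead. In either case we obtain an independent set of size at least $n/(4\mathbb E[T])$. An approximation within a factor $K$ thus gives one within $12K$ for Independent Set. That problem is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$ [14]. ∎

## V. Generalization to Budget-Limited Computation

The budget-constrained problem of [1] is

$$\mathcal P_{\text{main-constrained}}:\qquad\underset{\boldsymbol\ell}{\text{minimize}}\quad\mathbb E[T(\boldsymbol\ell)]\quad\text{subject to}\quad c(\boldsymbol\ell)\,\mathbb E[T(\boldsymbol\ell)]\le C.$$

The treatment in [1] assumes a large cluster, prices proportional to a power of $\mu_i$, and a common value of $a_i\mu_i$. Theorem 1 needs none of these assumptions.

**Corollary 1.** *Under the hypotheses and within the running time of Theorem 1, the following can be found for arbitrary prices, whenever the respective problem is feasible.*

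1. *An allocation with expected cost at most $(1+\varepsilon)C$, whose mean waiting time is at most $1+\varepsilon$ times the optimum of $\mathcal P_{\text{main-constrained}}$.*
2. *An allocation with $c(\boldsymbol\ell)\le C$, whose mean waiting time is at most $1+\varepsilon$ times the minimum under that constraint.*

*Proof.* From the list of Theorem 1, keep the members with $c(\boldsymbol\ell')\widehat T(\boldsymbol\ell')\le(1+\varepsilon)C$ in the first case, and those with $c(\boldsymbol\ell')\le C$ in the second. The member matching an optimal allocation is kept. Return the remaining member with the smallest $\widehat T$. ∎

## VI. Conclusion

We determined the approximability of the load allocation problem of [1]. For independent workers satisfying (1), it has an efficient polynomial-time approximation scheme at every cluster size. It is strongly NP-hard already for shifted exponential workers, and it has no polynomial-time approximation scheme for arbitrary independent laws unless P = NP.

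The polynomial in the exponent of our scheme has high degree, so the scheme is not a practical replacement for HCMM. We leave open whether a fully polynomial scheme exists for shifted exponential workers with real-valued loads, or with parameters in a fixed bounded range. We also leave open whether arbitrary independent laws admit a constant-factor approximation.

## Appendix

**Poisson approximation [15].** A sum of independent Bernoulli variables with parameters $p_i$ is within total variation distance $\max_ip_i$ of the Poisson law with the same mean. Two Poisson laws are within total variation distance equal to the absolute difference of their means.

**Berry–Esseen theorem.** A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance $v>0$, is within Kolmogorov distance $O(b/\sqrt v)$ of $\mathcal N(0,v)$.

**Mixed-integer programming [16], [17].** A rational mixed-integer linear program with $k$ integer variables can be solved in time $2^{\mathrm{poly}(k)}$ times a fixed polynomial in its encoding length.

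Lemma 4 is in the spirit of the closure theorem for system lifetimes in [18]. Its proof uses independent copies, as in [19].

*Proof of Lemma 4.* Consider only workers with positive load, and put $q_i=\Pr[\ell_iZ_i>t]$. Let $\mathcal A$ be the set of workers with $q_i\ge1/e$, and let $\mathcal B$ be the rest. Put $a=\lceil\beta\ln\lambda\rceil$ and $b=\lfloor\lambda^\beta\rfloor$. By (1), worker $i$ is unfinished at time $\lambda t$ with probability at most $q_i^a$ if $i\in\mathcal A$, and at most $q_i/b$ if $i\in\mathcal B$.

For $U\subseteq\mathcal B$, let $f(U)$ be the probability that fewer than $r$ rows are available when the unfinished workers in $\mathcal B$ are exactly $U$, and the states of $\mathcal A$ are sampled at time $t$. The function $f$ is increasing. Call $U$ *bad* if $f(U)>1/e$. By Markov's inequality, the unfinished subset of $\mathcal B$ at time $t$ is bad with probability at most $e/6<1/2$.

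Let $x$ be the corresponding probability at time $\lambda t$. The union of $b$ independent copies of the unfinished subset of $\mathcal B$ at that time contains each $i$ independently, with probability at most $q_i$. It is therefore bad with probability at most $1/2$. It is bad whenever one of the copies is bad, so $(1-x)^b\ge1/2$. Hence

$$x\le\frac{\ln2}b\le2\lambda^{-\beta}.$$

Now fix a set $U$ that is not bad. The unfinished subset of $\mathcal A$ at time $\lambda t$ is stochastically contained in the intersection of $a$ independent copies of its counterpart at time $t$. If decoding fails with that intersection, it fails with each copy. The conditional probability of failure is thus at most

$$f(U)^a\le e^{-a}\le\lambda^{-\beta}.$$

Adding the two bounds gives $\Pr[T>\lambda t]\le3\lambda^{-\beta}$. ∎
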